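\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{Computational Lower Bounds for Smoothed Agnostic Learning\\ under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

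\begin{document}
\maketitle

\begin{abstract}
When the inputs have sub-exponential tails, polynomial regression learns halfspaces in the smoothed agnostic model in polynomial time, for every fixed smoothing parameter $\sigma$ and excess error $\eps$. Diakonikolas and Kane asked whether heavy tails make this problem hard, and whether approximate error guarantees make it easy. We address both questions for learners that output a halfspace or, more generally, any function of at most $2^{(\log d)^{0.49}}$ linear forms. Assuming the Exponential Time Hypothesis, these learners need super-polynomial time for \emph{constant} $\sigma$ and $\eps$, already for isotropic sub-exponential marginals. For proper learners the bound is $d^{(\log d)^{1-o(1)}}$. For stretched-exponential marginals, they cannot reach error $1/2-\eta$ even when the smoothed optimum is at most $\eta$. The proof turns a 3-SAT formula into a space of Gaussian polynomials that contains a prescribed non-Gaussian variable if the formula is satisfiable, and is nearly Gaussian in all low-dimensional projections otherwise.

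We do not settle the case of unrestricted hypotheses. For that case we prove a barrier: a Statistical Query learner of complexity $2^{d^{o(1)}\poly(1/\eps)}$ for all isotropic marginals would imply a super-logarithmic lower bound for conditional disclosure of secrets with constant errors.
\end{abstract}

\section{Introduction}\label{sec:intro}

An agnostic learner~\cite{Hau92,KSS94} receives independent samples from an arbitrary distribution $D$ on $\R^d\times\{\pm1\}$. It must predict almost as well as the best member of a given class. For halfspaces, that is, functions $\sign(w\cdot x-t)$, this is intractable under standard assumptions unless the marginal $D_x$ is restricted~\cite{Dan16,Tie23}. Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos proposed a weaker benchmark, in which the competing classifier sees a perturbed input.

\begin{definition}[Smoothed Agnostic Learning~\cite{CKKMS24}]
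For $\sigma>0$ let
\[
\opt_\sigma=\inf_{f\text{ halfspace}}\ \Pr_{(x,y)\sim D,\ z\sim\cN_d}\,[f(x+\sigma z)\ne y]\;.
\]
A smoothed agnostic learner for halfspaces with respect to a family $\cD$ of marginals, with excess error $\eps$, has the following guarantee. Given samples from any $D$ with $D_x\in\cD$, it outputs with probability at least $9/10$ a hypothesis $h$ with $\Pr_D[h(x)\ne y]\le\opt_\sigma+\eps$.
\end{definition}

The appeal of this model is that a tail bound on $D_x$ is the only assumption needed. For subgaussian marginals, $L_1$-polynomial regression~\cite{KKMS08} succeeds in time $d^{\tilde O(1/\sigma^2)\log(1/\eps)}$. For sub-exponential marginals it still runs in time $d^{C(\sigma,\eps)}$~\cite{CKKMS24,KW25}. Diakonikolas and Kane~\cite{DK26} proved a Statistical Query (SQ) lower bound of $d^{\Omega((\sigma+\eps)^{-2}+\log(1/\eps))}$, which holds even for Gaussian marginals. They ended with two questions. The first is whether a guarantee such as $O(\opt_\sigma)+\eps$ can be achieved efficiently. The second is whether strong lower bounds hold for heavy-tailed inputs.

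If $\eps$ may tend to zero, heavy tails allow a dilated copy of the Gaussian instance to be placed on a rare event. The second question is therefore most interesting when $\sigma$ and $\eps$ are constants. In that regime all of the bounds above are polynomial.
\begin{center}
\emph{Can heavy tails make smoothed learning of halfspaces intractable for constant $\sigma$ and $\eps$?}
\end{center}
We show that they can, for every learner whose hypothesis has low intrinsic dimension. To state the result we need some terminology.

\paragraph{Tail Conditions}
A distribution is isotropic if it has mean zero and identity covariance. For an integer $k\ge1$, let $\cD_k$ be the family of isotropic distributions on $\R^d$ with
\[
\E[|w\cdot x|^p]^{1/p}\le 2p^k\qquad\text{for all unit vectors $w$ and all $p\ge2$.}
\]
Their projections have tails $\exp(-\Omega_k(t^{1/k}))$. Members of $\cD_1$ are sub-exponential, and for $k\ge2$ the tails are stretched-exponential.

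\paragraph{Low-Dimensional Hypotheses}
A $K$-index model ($K$-MIM) is a function $h(x)=\psi(Wx)$, where $W\in\R^{K\times d}$ and $\psi$ is an arbitrary measurable function. Halfspaces are $1$-MIMs. Any function of $K$ halfspaces is a $K$-MIM, and so is a network of any depth whose first layer has width $K$. A \emph{$K$-MIM algorithm with running time $T$} always halts within time $T$ and outputs a $K$-MIM that can be evaluated in time $T$. Proper learners are the basic example.

\paragraph{Exponential Time Hypothesis}
We use the randomized Exponential Time Hypothesis (ETH)~\cite{IPZ01}: no bounded-error algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$.

\subsection{Our Results and Techniques}

\begin{theorem}[Main Result]\label{thm:main}
Assume ETH. Fix $0\le\kappa<1/2$ and $0<\nu<1-2\kappa$. Consider $K$-MIM algorithms with $K\le2^{(\log d)^\kappa}$ and running time at most $d^{(\log d)^{1-2\kappa-\nu}}$.
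\begin{enumerate}[label=(\alph*)]
\item For every constant $\sigma>0$ there is a constant $\eps>0$ such that no such algorithm is a smoothed agnostic learner for halfspaces with respect to $\cD_1$, with excess error $\eps$.
\item For every constant $\eta\in(0,1/4)$ there are constants $k=O(\log(1/\eta))$ and $\sigma=\eta^{O(1)}$ such that no such algorithm achieves error at most $1/2-\eta$, with probability $9/10$, on all $D$ with $D_x\in\cD_k$ and $\opt_\sigma\le\eta$.
\end{enumerate}
\end{theorem}

Part (a) excludes proper learners with running time $d^{C(\sigma,\eps)}$, whatever the function $C$. Polynomial regression has such a running time on $\cD_1$, so proper and improper smoothed learning are separated by a super-polynomial factor. Under Gaussian marginals there is no such gap, because proper agnostic learning takes polynomial time for fixed accuracy~\cite{DKKTZ21,TV26}.

Part (b) excludes every constant approximation ratio once the tails are heavy enough, although all moments remain bounded independently of $d$. The proof also gives a statement that involves no hypothesis class. In the settings of (a) and (b), estimating the number $\opt_\sigma$ within a small additive constant is impossible in time $d^{(\log d)^{1-\nu}}$.

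Theorem~\ref{thm:main} falls short of a lower bound against all improper learners. Section~\ref{sec:beyond} gives two results on wider classes of hypotheses.
\begin{itemize}[leftmargin=*]
\item Suppose that the SQ bound of~\cite{DK26} extends to all algorithms. Then, when only a fixed number of moments is bounded, finding a good hypothesis with a short description takes time $2^{d^{\Omega(1)}}$ (Proposition~\ref{prop:succinct}).
\item Unconditionally, a cheap protocol for conditional disclosure of secrets yields an isotropic marginal that is hard for all SQ learners (Theorem~\ref{thm:cds}). So the tail assumption cannot be dropped from the known SQ upper bounds without progress on a long-standing problem in information-theoretic cryptography.
\end{itemize}

Without distributional assumptions, proper agnostic learning of halfspaces is known to be hard~\cite{GR09,FGKP09,FGRW12}, also in the presence of a margin~\cite{DKM19}. Those results do not provide a constant margin together with isotropy and dimension-free higher moments. The closest antecedent of our reduction is the work of Barak et al.~\cite{BBHKSZ12}. They derived hardness of the $2\to4$ norm from the theorem of Harrow and Montanaro~\cite{HM13} that we also use. A gap in fourth moments may come from very rare events, however, and a classifier does not see such events. We need a gap in the bulk of the distribution, and a tail bound in every direction. On the algorithmic side, \cite{DKM26} find directions in which the moments of two distributions disagree, using the isoperimetry of log-concave measures. Our construction indicates that tail bounds alone do not suffice for tasks of this kind.

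\paragraph{Technical Overview}
We start from the problem of deciding whether a linear space $L$ of matrices contains a rank-one matrix or is nearly orthogonal to all rank-one matrices. Let $z,z'$ be independent Gaussian vectors, and let $x$ be the projection of $z\otimes z'$ to $L$. Then $x$ is isotropic and sub-exponential, whatever $L$ is. A rank-one element $u\otimes v$ of $L$ is a direction in which $x$ is a product of two Gaussians. If every unit element of $L$ has only small singular values, then every projection of $x$ is nearly Gaussian. We give the label $+1$ to samples of $x$ and the label $-1$ to Gaussian samples. A halfspace has constant advantage in the first case, and no low-dimensional hypothesis has any in the second. This gives part (a).

For part (b) we need a variable that has mean zero and yet is positive with probability $1-\eta$. This calls for higher degrees. Tensor powers of $L$ do not work, since they contain products of nearly Gaussian variables even when $L$ has no rank-one element. Instead we use tensors with a group of left legs and a group of right legs, and require \emph{every} left-right pair of legs to lie in $L$. The tensors $u^{\otimes i}\otimes v^{\otimes j}$ meet this requirement, so we can plant $f(u\cdot z)f(v\cdot z')$ for any mean-zero polynomial $f$. On the other hand, every bipartition of the legs separates some left-right pair. Hence in the second case all flattenings have small operator norm, and a central limit theorem for Gaussian polynomials applies.

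\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We write $\cN_d$ for the standard Gaussian on $\R^d$. The letters $G,G',G''$ denote independent standard Gaussians on $\R$. We write $\|\cdot\|_F$ for the Euclidean norm of a tensor, $\Pi_L$ for the orthogonal projection onto $L$, and $\log$ for the binary logarithm. A \emph{flattening} of a tensor is the matrix obtained by splitting its legs into two nonempty sets.

An SQ algorithm~\cite{Kea98} of tolerance $\tau$ accesses $D$ only through estimates, accurate to $\pm\tau$, of the expectations of $[-1,1]$-valued functions. Its complexity is the larger of $1/\tau$ and the number of queries.

\paragraph{Hermite Analysis}
Let $He_q$ be the monic probabilist's Hermite polynomial, and let $z\sim\cN_m$. For a symmetric tensor $S\in(\R^m)^{\otimes q}$, let $I_q(S)$ be the polynomial in $z$ that is linear in $S$ and satisfies $I_q(u^{\otimes q})=He_q(u\cdot z)$ for unit vectors $u$. A general tensor is symmetrized first. We write $S\otimes_rS'$ for the contraction of $r$ legs of $S$ with $r$ legs of $S'$.

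\begin{fact}[See, e.g., {\cite[Chapter 2]{NP12}}]\label{fact:chaos}
Let $S,S'$ be symmetric tensors of orders $q,q'\ge1$.
\begin{enumerate}
\item $\E[I_q(S)]=0$. Also, $\E[I_q(S)I_{q'}(S')]$ equals $q!\langle S,S'\rangle$ if $q=q'$, and $0$ otherwise.
\item $\E[I_q(S)\Psi]=\frac1q\E[\nabla I_q(S)\cdot\nabla\Psi]$ for smooth $\Psi$ such that $\Psi$ and $\nabla\Psi$ grow polynomially.
\item $\nabla I_q(S)\cdot\nabla I_{q'}(S')=qq'\sum_{r=1}^{\min(q,q')}(r-1)!\binom{q-1}{r-1}\binom{q'-1}{r-1}\,I_{q+q'-2r}(S\otimes_rS')$.
\item Every polynomial $F$ of degree at most $q$ satisfies $\|F\|_p\le(p-1)^{q/2}\|F\|_2$ for $p\ge2$.
\end{enumerate}
\end{fact}

\paragraph{Smoothing Operator}
Let $T_\beta\psi(v)=\E_{z\sim\cN_K}[\psi(v+\beta z)]$ for $\psi:\R^K\to[-1,1]$. Then $\nabla^2T_\beta\psi(v)=\beta^{-2}\E[\psi(v+\beta z)(zz^\top-I)]$. Since $z^\top Az$ has variance $2\|A\|_F^2$ for symmetric $A$, the Cauchy--Schwarz inequality gives
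\begin{equation}\label{eq:hess}
\|\nabla^2T_\beta\psi(v)\|_F\le\sqrt2/\beta^2\qquad\text{for all }v\;.
\end{equation}

\paragraph{Hardness of Finding Product Vectors}
The following is the two-prover protocol for 3-SAT with perfect completeness, stated in terms of its acceptance operator.

\begin{fact}[\cite{HM13}, building on \cite{ABDFS09}]\label{fact:HM}
Given a 3-CNF formula with $n$ clauses and an integer $1\le\ell\le\poly(n)$, one can compute in time $\poly(N_0)$ an operator $0\preceq M\preceq I$ on $\C^{N_0}\otimes\C^{N_0}$, where $N_0=2^{\ell\sqrt n\,\poly(\log n)}$, with the following property. The maximum of $(u\otimes v)^*M(u\otimes v)$ over unit vectors $u,v$ is $1$ if the formula is satisfiable, and is at most $2^{-\ell}$ otherwise.
\end{fact}

\section{Main Results}\label{sec:results}

Section~\ref{ssec:generic} shows that it is hard to detect a non-Gaussian direction of a distribution in $\cD_k$. This statement does not involve labels or halfspaces. Section~\ref{ssec:halfspaces} derives Theorem~\ref{thm:main} from it.

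\subsection{Generic Hardness Result}\label{ssec:generic}

\begin{theorem}[Hardness of Detecting a Non-Gaussian Direction]\label{thm:generic}
Fix an integer $k\ge1$ and $\beta,\eta\in(0,1)$. There is a constant $C$ such that the following holds. Given a 3-CNF formula with $n\ge4$ clauses, an integer $1\le K\le2^n$, and a dimension $d$ with $\log d\ge C\log(2K)\sqrt n\,(\log n)^C$, one can sample in time $\poly(d)$ a random vector $X\in\R^d$ with these properties.
\begin{enumerate}[label=(\roman*)]
\item The law of $X$ belongs to $\cD_k$.
\item Suppose the formula is satisfiable. Then for every polynomial $f$ of degree at most $k$ with $\E[f(G)]=0$ and $\E[f(G)^2]=1$, there is a unit vector $w$ such that $w\cdot X$ has the law of
\[
\sqrt{1-\beta^2}\,f(G)f(G')+\beta G''\;.
\]
\item Suppose the formula is unsatisfiable. Then $|\E[h(X)]-\E_{Z\sim\cN_d}[h(Z)]|\le\eta$ for every $K$-MIM $h:\R^d\to[-1,1]$.
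\end{enumerate}
\end{theorem}

We describe the sampler in exact arithmetic. The vector $X$ contains independent Gaussian noise in every coordinate, so computing its defining coefficients to $\poly(d)$ bits changes its law by at most $2^{-d}$ in total variation. This is negligible at the running times we consider.

Call a subspace $L\subseteq\R^N\otimes\R^N$ \emph{$\delta$-entangled} if $\|\Pi_L(a\otimes b)\|_F^2\le\delta\|a\|_2^2\|b\|_2^2$ for all $a,b\in\R^N$. The main step is the next proposition.

\begin{proposition}\label{prop:lift}
Fix $k\ge1$. Given a subspace $L\subseteq\R^N\otimes\R^N$, one can construct in time $\poly(N)$ a polynomial map $\Phi:\R^{2N}\to\R^{d_0}$ of degree at most $2k$, with $0\le d_0\le k^2N^{2k}$, such that the following hold when its input is drawn from $\cN_{2N}$.
\begin{enumerate}[label=(\Alph*)]
\item $\Phi$ is isotropic.
\item If $u\otimes v\in L$ for some unit vectors $u,v$, then for every $f$ as in Theorem~\ref{thm:generic} there is a unit vector $w$ such that $w\cdot\Phi$ has the law of $f(G)f(G')$.
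\item If $L$ is $\delta$-entangled, then for every $W\in\R^{K\times d_0}$ with orthonormal rows and every smooth $\phi:\R^K\to\R$ with bounded derivatives,
\[
\big|\E[\phi(W\Phi)]-\E_{Z\sim\cN_K}[\phi(Z)]\big|\le O_k(K\sqrt\delta)\,\sup_v\|\nabla^2\phi(v)\|_F\;.
\]
\end{enumerate}
\end{proposition}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Apply Fact~\ref{fact:HM} with $\ell=2\lceil\log K\rceil+\ell_0$, where $\ell_0$ is a large constant depending on $k,\beta,\eta$. Choose a threshold in $[1/2,3/4]$ at inverse-polynomial distance from the spectrum of $M$. Let $P$ be the projection onto the eigenvectors of $M$ above this threshold. Then $P\preceq2M$, and $P$ fixes every eigenvector of $M$ with eigenvalue $1$.

We now pass to a real subspace. Identify the Hermitian $N_0\times N_0$ matrices, under the Frobenius inner product, with $\R^N$ for $N=N_0^2$. Then $\R^N\otimes\R^N$ is the space of Hermitian operators on $\C^{N_0}\otimes\C^{N_0}$. Let $L=\{Y:Y=PYP\}$, so that $\Pi_LY=PYP$.

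If the formula is satisfiable, then $P$ fixes some product $u\otimes v$ of unit vectors, and hence $uu^*\otimes vv^*\in L$. If it is unsatisfiable, let $a,b$ be Hermitian with unit Frobenius norm. Then $a^2\otimes b^2$ is a convex combination of projections onto product vectors, and so
\[
\|P(a\otimes b)P\|_F^2\le\tr\big(P(a^2\otimes b^2)\big)\le2\,\tr\big(M(a^2\otimes b^2)\big)\le2^{1-\ell}\;.
\]
Thus $L$ is $\delta$-entangled with $\delta=2^{1-\ell}$.

Let $\Phi$ be given by Proposition~\ref{prop:lift}. For large $C$ we have $N\le d$ and $d_0\le d$. Define
\[
X=\big(\sqrt{1-\beta^2}\,\Phi+\beta Z_1,\ Z_2\big)\;,
\]
where $Z_1\sim\cN_{d_0}$ and $Z_2\sim\cN_{d-d_0}$ are independent of each other and of $\Phi$. This vector is isotropic. Each unit projection of it is a polynomial of degree at most $2k$ in Gaussian variables, with unit variance. So Fact~\ref{fact:chaos}(4) gives (i). Property (ii) follows from (B).

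For (iii), average $h$ over $Z_2$. The result has the form $\psi(Wx_1)$, where $x_1\in\R^{d_0}$, $|\psi|\le1$, and $W$ has at most $K$ orthonormal rows. Put $\phi(v)=T_\beta\psi(\sqrt{1-\beta^2}\,v)$. Then $\E[h(X)]=\E[\phi(W\Phi)]$, and $h$ and $\phi$ have the same Gaussian mean. By (C) and \eqref{eq:hess}, the difference in (iii) is $O_k(K\sqrt\delta/\beta^2)$. This is at most $\eta$ when $\ell_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
For $1\le i,j\le k$, consider tensors in $(\R^N)^{\otimes i}\otimes(\R^N)^{\otimes j}$. Call the first $i$ legs \emph{left} and the last $j$ legs \emph{right}. Let $L_{ij}$ be the space of such tensors that satisfy two conditions:
\begin{itemize}
\item they are symmetric in the left legs and symmetric in the right legs;
\item for every choice of one left leg and one right leg, they are fixed by $\Pi_L$ acting on that pair.
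\end{itemize}
These are linear conditions, so a basis of $L_{ij}$ can be computed in time $\poly(N)$.

Write the Gaussian input as $(z,z')\in\R^N\oplus\R^N$. Embed the left legs in the first summand and the right legs in the second. Let $\mathcal V$ be the space of polynomials
\begin{equation}\label{eq:F}
F=\sum_{i,j=1}^kI_{i+j}(T_{ij})\;,\qquad T_{ij}\in L_{ij}\;.
\end{equation}
The $(i,j)$ term has Hermite degree $i$ in $z$ and Hermite degree $j$ in $z'$. Hence $\E[F]=0$ and $\E[F^2]=\sum_{i,j}i!\,j!\,\|T_{ij}\|_F^2$. Let the coordinates of $\Phi$ be an orthonormal basis of $\mathcal V$. Then (A) holds, and the unit projections of $\Phi$ are exactly the unit-norm elements of $\mathcal V$.

If $u\otimes v\in L$, then $u^{\otimes i}\otimes v^{\otimes j}\in L_{ij}$. Therefore $He_i(u\cdot z)He_j(v\cdot z')\in\mathcal V$ for all $1\le i,j\le k$. A mean-zero $f$ of degree at most $k$ lies in the span of $He_1,\dots,He_k$. So $f(u\cdot z)f(v\cdot z')$ is a unit-norm element of $\mathcal V$, which proves (B).

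For the rest of the proof, assume that $L$ is $\delta$-entangled.

\begin{claim}\label{clm:flat}
Every flattening of a tensor $T\in L_{ij}$ has operator norm at most $\sqrt\delta\,\|T\|_F$.
\end{claim}
\begin{proof}
Fix a partition of the legs into two nonempty sets. The complete bipartite graph between the left and right legs is connected. So some left leg and some right leg lie in different sets. Let $a$ be a unit tensor on the set containing this left leg, and let $b$ be a unit tensor on the other set. Expand the remaining legs in the standard basis:
\[
a=\sum_Ia_I\otimes e_I\;,\qquad b=\sum_Jb_J\otimes e_J\;,
\]
where $a_I,b_J\in\R^N$ occupy the two chosen legs. Let $\Pi$ denote $\Pi_L$ acting on these two legs. Then
\[
\|\Pi(a\otimes b)\|_F^2=\sum_{I,J}\|\Pi_L(a_I\otimes b_J)\|_F^2\le\delta\sum_{I,J}\|a_I\|_2^2\|b_J\|_2^2=\delta\;.
\]
Since $\Pi T=T$, we get $\langle T,a\otimes b\rangle=\langle T,\Pi(a\otimes b)\rangle\le\sqrt\delta\,\|T\|_F$.
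\end{proof}

The passage from small flattenings to a central limit theorem is due to Nualart and Peccati~\cite{NuP05}. We follow the Malliavin--Stein argument of~\cite{NP12}; see also~\cite{DS14}.

Let $F=(F_1,\dots,F_K)=W\Phi$. Each $F_a$ has the form \eqref{eq:F} with $\|T_{ij}\|_F\le1$. Symmetrize these tensors and collect terms of equal total degree. This gives
\[
F_a=\sum_{q=2}^{2k}I_q(S_{a,q})\;,
\]
where $S_{a,q}$ is a sum of at most $k$ symmetrized tensors. Symmetrization is an average over permutations of the legs. Hence $\|S_{a,q}\|_F\le k$, and by Claim~\ref{clm:flat} every flattening of $S_{a,q}$ has operator norm at most $k\sqrt\delta$.

Define a random $K\times K$ matrix by
\[
\Gamma_{ab}=\sum_{q,q'}\frac1q\,\nabla I_q(S_{a,q})\cdot\nabla I_{q'}(S_{b,q'})\;.
\]
By Fact~\ref{fact:chaos}(2) and the chain rule, every smooth $\chi$ with bounded derivatives satisfies
\begin{equation}\label{eq:stein}
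\E[F_a\,\chi(F)]=\sum_b\E[\Gamma_{ab}\,\partial_b\chi(F)]\;.
\end{equation}
Taking $\chi$ to be a coordinate function shows that $\E[\Gamma]=I$.

Next, expand $\Gamma_{ab}$ using Fact~\ref{fact:chaos}(3). The terms with $r=q=q'$ are constants. In every other term, one of the two tensors has both contracted and uncontracted legs. The contraction is then a matrix product in which one factor is a flattening of that tensor, so
\[
\|S_{a,q}\otimes_rS_{b,q'}\|_F\le k\sqrt\delta\cdot k\;.
\]
There are $O_k(1)$ terms, each with coefficient $O_k(1)$. By Fact~\ref{fact:chaos}(1), the variance of $\Gamma_{ab}$ is $O_k(\delta)$. It follows that $\E\|\Gamma-I\|_F=O_k(K\sqrt\delta)$.

Finally, let $Z\sim\cN_K$ be independent of $F$, and set $U_t=\sqrt t\,F+\sqrt{1-t}\,Z$. Apply \eqref{eq:stein} to $F$ and Gaussian integration by parts to $Z$. For $0<t<1$ this gives
\[
\frac{\mathrm d}{\mathrm dt}\E[\phi(U_t)]=\frac12\E\Big[\nabla\phi(U_t)\cdot\Big(\frac F{\sqrt t}-\frac Z{\sqrt{1-t}}\Big)\Big]=\frac12\E\big[\langle\Gamma-I,\nabla^2\phi(U_t)\rangle\big]\;.
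\]
Integrating over $t$ proves (C).
\end{proof}

\subsection{Smoothed Agnostic Learning of Halfspaces: Proof of Theorem~\ref{thm:main}}\label{ssec:halfspaces}

We attach labels to $X$ in two ways. In both, $y$ is uniform on $\{\pm1\}$ and independent of $X$.

\begin{lemma}\label{lem:a}
For every $\sigma>0$ there is $\eps>0$ with the following property. Let $X$ be given by Theorem~\ref{thm:generic} with $k=1$, $\beta^2=1/2$ and $\eta=\eps$. Let $x=X$ when $y=1$, and let $x\sim\cN_d$ when $y=-1$. Then $D_x\in\cD_1$. If the formula is satisfiable, then $\opt_\sigma\le1/2-4\eps$. Otherwise, every $K$-MIM has error at least $1/2-\eps$.
\end{lemma}
\begin{proof}
The family $\cD_1$ is closed under mixtures and contains $\cN_d$, so $D_x\in\cD_1$. Consider the variables
\[
S_+=GG'/\sqrt2+\sqrt{1/2+\sigma^2}\,G''\qquad\text{and}\qquad S_-=\sqrt{1+\sigma^2}\,G\;.
\]
Their fourth cumulants are $3/2$ and $0$. Hence there is a threshold $t$ for which
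\[
\Delta=\big|\Pr[S_+>t]-\Pr[S_->t]\big|>0\;.
\]
Set $\eps=\Delta/8$, which depends only on $\sigma$.

If the formula is satisfiable, take $w$ from Theorem~\ref{thm:generic}(ii) with $f$ the identity function. Given $y=\pm1$, the variable $w\cdot(x+\sigma z)$ has the law of $S_\pm$. So one of the halfspaces $\pm\sign(w\cdot x-t)$ has smoothed error $1/2-\Delta/2=1/2-4\eps$.

If it is unsatisfiable, the error of a $K$-MIM $h$ is $\frac12-\frac14(\E[h(X)]-\E[h(Z)])\ge\frac12-\eps$.
\end{proof}

\begin{lemma}\label{lem:b}
Let $\eta\in(0,1/4)$, and let $k$ be the least positive even integer with $4e^{-k/11}+128e^{-2k}\le\eta$. Put $\sigma=\beta=e^{-2k}$. Let $X$ be given by Theorem~\ref{thm:generic}, and let $x=yX$. Then $D_x\in\cD_k$. If the formula is satisfiable, then $\opt_\sigma\le\eta$. Otherwise, every $K$-MIM has error at least $1/2-\eta/2$.
\end{lemma}
\begin{proof}
Multiplication by an independent sign preserves membership in $\cD_k$.

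For even $j$, let $m_j=\E[G^j]=1\cdot3\cdots(j-1)$. Concavity of the logarithm gives $\ln m_k\ge\frac12\int_0^k\ln t\,\mathrm dt$, that is, $m_k\ge(k/e)^{k/2}$. The AM--GM inequality gives $m_{2k}\le k^k$. Let $f_0(t)=1-t^k/m_k$. Then $\E[f_0(G)]=0$ and $\|f_0\|_2^2\le m_{2k}/m_k^2\le e^k$. Moreover,
\[
\Pr[f_0(G)<1/2]=\Pr\big[|G|>(m_k/2)^{1/k}\big]\le\Pr\big[|G|>\sqrt{k/(2e)}\,\big]\le2e^{-k/11}\;.
\]
So the polynomial $f=f_0/\|f_0\|_2$ satisfies $\sqrt{1-\beta^2}\,f(G)f(G')\ge e^{-k}/8$, except with probability at most $4e^{-k/11}$.

If the formula is satisfiable, take $w$ from Theorem~\ref{thm:generic}(ii) for this $f$. Then $y\,w\cdot(x+\sigma z)$ has the law of $\sqrt{1-\beta^2}\,f(G)f(G')$ plus an independent centered Gaussian of variance $2e^{-4k}$. By Chebyshev's inequality, this Gaussian has magnitude at least $e^{-k}/8$ with probability at most $128e^{-2k}$. Hence $\sign(w\cdot x)$ has smoothed error at most $\eta$.

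If it is unsatisfiable, apply Theorem~\ref{thm:generic}(iii) to both $h(x)$ and $h(-x)$, which have the same Gaussian mean. This gives $|\E[y\,h(x)]|=\frac12|\E[h(X)]-\E[h(-X)]|\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta=2-2\kappa-\nu/2$, so that $\theta>1$. Given a formula with $n$ clauses, set $\log d=\lceil n^{1/\theta}\rceil$ and $K=\lfloor2^{(\log d)^\kappa}\rfloor$. Then
\[
\log(2K)\sqrt n\,(\log n)^C\le(\log d)^{\kappa+\theta/2+o(1)}=(\log d)^{1-\nu/4+o(1)}\;.
\]
So Theorem~\ref{thm:generic} applies for all large $n$.

Run the supposed algorithm on the distribution of Lemma~\ref{lem:a} for part (a), or on that of Lemma~\ref{lem:b} for part (b). If the formula is satisfiable, then with probability $9/10$ the hypothesis has error at most $1/2-3\eps$ in (a), or at most $1/2-\eta$ in (b). If it is unsatisfiable, the error is at least $1/2-\eps$ in (a), or at least $1/2-\eta/2$ in (b). A constant number of fresh samples distinguishes the two cases.

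Since $1<2-2\kappa-\nu<\theta$, the total time is $2^{O((\log d)^{2-2\kappa-\nu})}=2^{o(n)}$. This contradicts ETH.
\end{proof}

For a halfspace $f$, the function $T_\sigma f$ is a $1$-MIM with values in $[-1,1]$. So in the unsatisfiable case, the lower bounds of the two lemmas hold for $\opt_\sigma$ as well. Taking $\kappa=0$ proves the claim about estimating $\opt_\sigma$ made in the introduction.

\section{Beyond Low-Dimensional Hypotheses}\label{sec:beyond}

\subsection{Hypotheses with Short Descriptions}

For polynomial tails, a much stronger bound follows from a stronger assumption. The assumption says that hidden-direction testing problems of the kind built in~\cite{DK26} are hard for all algorithms. That paper proves the analogous statement for SQ algorithms. The assumption is not known to follow from ETH.

\begin{assumption}\label{as:hidden}
For every integer $C\ge1$ there are $\sigma,\eps,c>0$, $t\in\R$ and $g:\R\to[-1,1]$ with $\E[g(G)\,\sign(G+\sigma G'-t)]\ge6\eps$ for which the following holds. Given $d^C$ samples $(x,y)$ with $x\sim\cN_d$, no algorithm running in time $2^{d^c}$ distinguishes these two cases with probability $2/3$: either $\E[y\mid x]=g(v\cdot x)$ for an unknown unit vector $v$, or $y$ is uniform and independent of $x$.
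\end{assumption}

\begin{proposition}\label{prop:succinct}
Under Assumption~\ref{as:hidden}, for all $p\ge2$ and $B\ge1$ there are constants $\sigma,\eps,c'>0$ such that the following holds. Consider the marginals with $\E[|w\cdot x|^p]^{1/p}\le3\sqrt p$ for all unit $w$. No smoothed agnostic learner for halfspaces with respect to these marginals runs in time $2^{d^{c'}}$ and outputs a hypothesis that is described by $d^B$ bits and can be evaluated in that time.
\end{proposition}
\begin{proof}
This is an Occam argument~\cite{BEHW87}. Take an integer $C\ge\max(p/2,B+1)$. Run the learner on the uniform distribution over the $m=d^C$ given samples.

Let $A$ be the $m\times d$ Gaussian matrix of inputs. Chevet's inequality gives $\E\sup_{\|w\|_2=1}\|Aw\|_p\le\sqrt p\,m^{1/p}+\sqrt d$. We have $\sqrt d\le m^{1/p}$, and the supremum is a $1$-Lipschitz function of $A$. So the empirical marginal meets the moment condition with probability $1-o(1)$.

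In the first case, the empirical distribution has $\opt_\sigma\le1/2-2\eps$ with probability $1-o(1)$. The learner then finds a hypothesis with empirical error at most $1/2-\eps$. In the second case, Hoeffding's inequality shows that such a hypothesis with at most $d^B$ bits exists with probability at most $2^{d^B+1}e^{-2\eps^2m}=o(1)$. Taking $c'=c/2$ contradicts the assumption.
\end{proof}

\subsection{A Barrier for Unrestricted Hypotheses}

In conditional disclosure of secrets (CDS)~\cite{GIKM00}, two parties hold inputs $a,b\in\{0,1\}^n$, a secret bit $s$, and a shared random string $r$. They send messages $A(a,s,r),B(b,s,r)\in\{0,1\}^\ell$ to a referee who knows $a$ and $b$. Let $p^s_{a,b}$ be the law of the pair of messages. A protocol of cost $\ell$ for inner product, with constant correctness and privacy errors, satisfies
\[
\dtv(p^0_{a,b},p^1_{a,b})\ge0.8\ \text{ if $a\cdot b$ is odd}\;,\qquad\dtv(p^0_{a,b},p^1_{a,b})\le0.2\ \text{ if $a\cdot b$ is even}\;.
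\]
Linear lower bounds are known when one of the two errors is zero~\cite{AV21}. When both are constant, the best bound we know of for any explicit predicate is $\Omega(\log n)$~\cite{GKW15,AV21}. Applebaum and Vasudevan~\cite{AV21} relate this problem to lower bounds for statistical zero-knowledge and Arthur--Merlin communication.

\begin{theorem}\label{thm:cds}
There are absolute constants $c,C>0$ such that the following holds for all large $n$. Suppose inner product on $n$ bits has a CDS protocol of cost $\ell\le2n$. Then there is an isotropic distribution $D_x$ on $\R^d$, with $n\le d\le Cn8^\ell$, under which every SQ smoothed agnostic learner for halfspaces with $\sigma=1$ and $\eps=c/\log^3d$ has complexity at least $2^{n/4}$. The learner may know $D_x$ and may output any hypothesis.
\end{theorem}

For these values of $\sigma$ and $\eps$, subgaussian marginals can be handled with complexity $d^{O(\log\log d)}$. The same bound for all isotropic marginals would give $\ell=\Omega(n/\log n)$. Even a bound of $2^{d^{o(1)}\poly(1/\eps)}$ would give $\ell=\omega(\log n)$.

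\begin{proof}
We express the predicate through entropies, express the entropies through Poisson sampling, and realize the Poisson sums as variances of linear forms.

\emph{Reducing the randomness.} As in Newman's argument~\cite{New91}, draw $R=\Theta(n+4^\ell)$ values of $r$, and let $r$ be uniform on this list. By Hoeffding's inequality and a union bound over all $a,b,s$ and all events, some list changes every $p^s_{a,b}$ by at most $0.01$ in total variation. The two thresholds become $0.78$ and $0.22$.

\emph{Entropies.} Let $p^{1/2}_{a,b}$ be the average of $p^0_{a,b}$ and $p^1_{a,b}$, and let $H$ denote entropy in nats. The Jensen--Shannon divergence
\[
J_{a,b}=H(p^{1/2}_{a,b})-\tfrac12H(p^0_{a,b})-\tfrac12H(p^1_{a,b})
\]
lies between $\dtv^2/2$ and $\dtv\ln2$. So it is at least $0.304$ when $a\cdot b$ is odd, and at most $0.153$ otherwise. Fix $a\ne0$, let $b$ be uniform, and put $y=(-1)^{a\cdot b}$. Then $\E[y]=0$ and $|\E[yJ_{a,b}]|\ge0.075$. Therefore
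\begin{equation}\label{eq:entropy}
\big|\E_b[y\,H(p^\lambda_{a,b})]\big|\ge0.037\qquad\text{for some }\lambda\in\{0,1/2,1\}\;.
\end{equation}

\emph{Choosing a scale.} For a probability vector $p$ and $\rho>0$, let
\[
u(p,\rho)=\sum_m\rho\,(1-e^{-p_m/\rho})\in[0,1]\;.
\]
For $v_0\le1\le v_1$ we have $\int_{v_0}^{v_1}(1-e^{-v})v^{-2}\,\mathrm dv=\ln(1/v_0)+c_0+O(v_0+1/v_1)$, where $c_0$ is an absolute constant. Every nonzero entry of $p=p^\lambda_{a,b}$ is at least $1/(2R)$. Substituting $v=p_m/\rho$ in each term gives
\[
\int_{1/(C_1R)}^{C_1}u(p,\rho)\,\frac{\mathrm d\rho}\rho=H(p)+\ln C_1+c_0+O(1/C_1)\;.
\]
Fix an absolute constant $C_1\ge2$ for which the error term is at most $0.01$, and set $\gamma=0.01/\ln(C_1^2R)$. By \eqref{eq:entropy}, the quantity $\max_\lambda|\E_b[y\,u(p^\lambda_{a,b},\rho)]|$ has average at least $2\gamma$ over $a\ne0$ and log-uniform $\rho$ in the range of integration. It is also at most $1$. So we can fix a single $\rho$ such that at least a $\gamma$ fraction of the nonzero $a$ satisfy
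\begin{equation}\label{eq:good}
\big|\E_b[y\,u(p^\lambda_{a,b},\rho)]\big|\ge\gamma\qquad\text{for some }\lambda\;.
\end{equation}
Call these $a$ \emph{good}.

\emph{The marginal.} Let $d=2^{\ell+1}R$, and index the coordinates by triples $(\mu,s,r)$ with $\mu\in\{0,1\}^\ell$. Independently draw a uniform $b$, Poisson variables $\xi_m$ of mean $\gamma\rho$ for all message pairs $m$, and standard Gaussians $g_{\mu,s,r}$. Set
\[
x_{\mu,s,r}=g_{\mu,s,r}\sqrt{\xi_{(\mu,B(b,s,r))}/(\gamma\rho)}\;.
\]
The law of $x$ is isotropic and does not depend on $a$. Let $D_a$ be the law of $(x,(-1)^{a\cdot b})$.

\emph{A correlated halfspace.} Let $a$ be good, with $\lambda$ as in \eqref{eq:good}. Put $\lambda_1=\lambda$ and $\lambda_0=1-\lambda$. Define the unit vector
\[
w_{\mu,s,r}=\sqrt{\lambda_s/R}\;\mathbf 1\{\mu=A(a,s,r)\}\;.
\]
Write $p=p^\lambda_{a,b}$. Given $b$ and $\xi$, the variable $w\cdot x$ is a centered Gaussian with variance $V=\sum_mp_m\xi_m/(\gamma\rho)$. The Laplace transform of the Poisson distribution gives $\E[e^{-\gamma V}\mid b]=e^{-\gamma u(p,\rho)}$.

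Let $S=w\cdot x+G$ and $\omega=\sqrt{2\gamma}$. Use \eqref{eq:good}, the identity $\E[y]=0$, and the bound $|e^{-\gamma u}-1+\gamma u|\le\gamma^2/2$. These give
\[
|\E[y\cos(\omega S)]|=e^{-\gamma}\,\big|\E[y\,e^{-\gamma u(p,\rho)}]\big|\ge\gamma^2/4\;.
\]
Let $\Delta(t)=\E[y\,\mathbf 1\{S>t\}]$ and $\Delta^*=\sup_t|\Delta(t)|$. Since $\E[y]=0$ and $\E[S^2]=2$, we have $|\Delta(t)|\le\min(\Delta^*,2/t^2)$. Hence
\[
|\E[y\cos(\omega S)]|=\Big|\int_\R\omega\sin(\omega t)\Delta(t)\,\mathrm dt\Big|\le4\omega\sqrt{2\Delta^*}=8\sqrt{\gamma\Delta^*}\;.
\]
So $\Delta^*\ge\gamma^3/1024$. For $\sigma=1$, the halfspaces $\pm\sign(w\cdot x-t)$ have smoothed errors $1/2\mp\Delta(t)$. Thus $\opt_1\le1/2-2\eps$ under $D_a$, provided that $c$ is small enough.

\emph{The SQ bound.} This step is the standard argument for parities~\cite{Kea98}. Write a query as $q_0(x)+yq_1(x)$, where $|q_1|\le1$, and answer it with $\E[q_0(x)]$. Under $D_a$, the error of this answer is the Fourier coefficient at $a$ of the function $b\mapsto\E[q_1(x)\mid b]$. By Parseval's identity, it exceeds $\tau$ for at most $\tau^{-2}$ values of $a$. Likewise, the final hypothesis has error at most $1/2-\eps$ for at most $\eps^{-2}$ values of $a$.

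Averaging over the learner's coins, a learner that makes $Q$ queries and succeeds on every good $a$ must satisfy
\[
Q\tau^{-2}+\eps^{-2}\ge0.9\,\gamma\,(2^n-1)\;.
\]
Both $1/\gamma$ and $1/\eps$ are $\poly(n)$. So for large $n$ this forces $\max(Q,1/\tau)\ge2^{n/4}$.
\end{proof}

\section{Conclusions}

Assuming ETH, a sub-exponential tail bound does not suffice to find a nearly optimal halfspace, or any comparable low-dimensional classifier, in polynomial time in the smoothed model. With stretched-exponential tails, even a weak classifier of this kind is out of reach. Two questions remain. The main one is whether unrestricted improper learning takes polynomial time, for constant $\sigma$ and $\eps$, under every isotropic marginal. Theorem~\ref{thm:cds} suggests that a positive answer will be difficult to prove. That theorem does not apply to the families $\cD_k$, which may be a better place to start. The second question is whether Theorem~\ref{thm:main}(a) extends to tails $\exp(-t^\alpha)$ for some $1<\alpha<2$.

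\end{document}
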